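# Product forms of transfer functions in consensus systems with non-identical agents and links

Claude

*Autonomous unpublished manuscript*

**Abstract.** For identical SISO agents on a directed graph, Herman, Martinec and Šebek wrote every node-to-node transfer function as a quotient of products of closed-loop polynomials. This paper removes the assumption of identical dynamics: every arc may carry its own rational SISO open loop. The graph is split into blocks, and each block receives an open loop that does not depend on the weights. Up to a constant and a weight-independent factor, the transfer function is a quotient of products of closed-loop polynomials of these open loops. For almost all weights nothing cancels, and no coarser form with weight-independent open loops exists. When the arcs are divided into types, we give a graph condition for the gains to be independent of the models. It is sufficient for all positive weights and necessary for almost all. When every agent has its own type, the complete factorization is found for all positive weights.

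## I. Introduction

The response of a consensus network to an external input is set by its poles and zeros. If all agents have the open loop $M=\phi/\psi$, the poles are roots of the polynomials $\psi+\lambda_i\phi$, where $\lambda_i$ are the Laplacian eigenvalues [2]. Zeros of single-integrator networks were studied in [3], [4]. Herman, Martinec and Šebek [1, Thm. 3] showed that the transfer function from a node $c$ to a node $o$ in a network of $N$ agents is

$$
T_{co}=\vartheta_{co}\,\frac{\phi^{1+\delta}\prod_{i=1}^{N-1-\delta}(\psi+\gamma_i\phi)}{\prod_{i=1}^{N}(\psi+\lambda_i\phi)}. \tag{1}
$$

Here $\delta$ is the distance from $c$ to $o$, $\vartheta_{co}$ is the total weight of the shortest paths, and $-\gamma_i$ are the single-integrator zeros. The formula separates the data in two ways: the open loop does not depend on the weights, and the gains do not depend on the open loop.

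Behind (1) is the generalized frequency variable $1/M$ [5]. Zamani, Helmke and Anderson [6] used it to describe the zeros of networks of identical SISO agents with several inputs and outputs. For heterogeneous networks they give a rank test, which does not provide closed-loop factors.

Factorization is well understood when all parameters are independent variables. This goes back to Frobenius, see [7], and is part of structured systems theory [8]. Mihalák, Uznański and Yordanov [9] factor the Kirchhoff polynomial of a digraph using strong components and dominators. Our Lemmas 1 and 2 are a two-terminal version of these known results. Al Ahmadieh [10] shows that rank-one cuts produce factorizations of adjugate entries, which is close to one direction of our Theorem 7(b). Generic irreducibility has also been studied in toric Bertini theorems [11] and for periodic graph operators [12]. Our question is what happens when the arc variables are tied together, because they are functions of one variable $s$ or because many arcs share one model.

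We consider SISO dynamics and positive weights. The main results are:

1. A product form for arbitrary rational arc dynamics (Theorem 3). For almost all weights it has no cancellations, and any closed-loop factor of a prescribed open loop divides one of its terms.
2. A graph condition under which the gains are also independent of the models (Theorem 5). It is sufficient for all weights and necessary for almost all. Formula (1) is the case of one type.
3. Two results for all weights when the types belong to agents. On a strongly connected graph, model-independent gains require a single type (Theorem 6). If all types differ, the irreducible factors are given by strong components and rank-one cuts (Theorem 7).

Theorem 8 extends the first result to several inputs and outputs. In "almost all" statements the weights of all arcs vary independently, so these statements do not cover symmetric weights. The statements for all weights do.

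*Notation.* $X[R,S]$ is the submatrix with rows $R$ and columns $S$, and $X[S]=X[S,S]$. An empty matrix has determinant one. A polynomial is *multi-affine* if it has degree at most one in each variable. Irreducibility is over $\mathbb C$ unless stated otherwise. A rational function $\phi/\psi$ is written in lowest terms and has degree $\max(\deg\phi,\deg\psi)$. Its *closed-loop polynomial* with gain $\kappa$ is $\psi+\kappa\phi$. For $\kappa=\infty$ this means $\phi$.

## II. Graph theory

The directed graph has a node set $V$ with $N$ elements. Parallel arcs are allowed and loops are not. Paths do not repeat nodes, while walks may. Give each arc $e$ a variable $w_e$. An arc $e:j\to i$ adds $w_e$ to the entry $(i,i)$ of the Laplacian $L(w)$ and $-w_e$ to the entry $(i,j)$. Put $\Lambda(w)=I+L(w)$. For a set of arcs $\mathcal F$, let $w^{\mathcal F}=\prod_{e\in\mathcal F}w_e$.

We use two standard expansions, see [13] and [1, Thm. 9]. For $S\subseteq V$ and $u,v\in S$,

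$$
\det\Lambda[S]=\sum_{\mathcal F}w^{\mathcal F},\qquad
(\operatorname{adj}\Lambda[S])_{vu}=\sum_{\pi}w^{\pi}\det\Lambda[S\setminus\pi]. \tag{2}
$$

The first sum is over acyclic arc sets with distinct heads, all in $S$. The second is over paths from $u$ to $v$ within $S$, and $S\setminus\pi$ omits the nodes of $\pi$.

Fix nodes $c$ and $o$ with $o$ reachable from $c$. Let $V^*$ be the set of nodes on walks from $c$ to $o$. A *dominator* is a node lying on every path from $c$ to $o$. List the dominators as $c=d_0,\dots,d_m=o$ in their order along one such path. We define three kinds of *blocks* $B$, each with a node set $V_B$.

- The $j$th *segment*, $1\le j\le m$, has entry $p=d_{j-1}$ and exit $q=d_j$. Its nodes are the non-dominators on walks from $p$ to $q$ that meet no dominator in between. Its *exit arcs* are the arcs from $V_B\cup\{p\}$ to $q$.
- The *side blocks* are the strong components of the subgraph induced by the nodes of $V^*$ that are neither dominators nor in a segment.
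- The *pole blocks* are the strong components of the subgraph induced by $V^*$.

Segments and side blocks form the set $\mathcal Z$ of *zero blocks*. Pole blocks form the set $\mathcal P$. The *inner arcs* of a block are all arcs of the graph with head in $V_B$.

For a side or pole block put $F_B=\det\Lambda[V_B]$. For a segment put

$$
F_B=\sum_{\pi}w^\pi\det\Lambda[V_B\setminus\pi]
=-\det\begin{bmatrix}\Lambda[V_B]&\Lambda[V_B,p]\\ \Lambda[q,V_B]&\Lambda_{qp}\end{bmatrix}. \tag{3}
$$

The sum is over the paths *through the segment*, meaning those from $p$ to $q$ with all other nodes in $V_B$. The second equality follows from (2) and the Schur complement. If no arc enters $c$, the pole block $\{c\}$ has $F_B=1$. We ignore this block except when counting terms.

**Lemma 1.** *The zero blocks have disjoint node sets, each side block is a proper subset of a pole block, and*

$$
\big(\Lambda^{-1}\big)_{oc}=\frac{\prod_{B\in\mathcal Z}F_B}{\prod_{B\in\mathcal P}F_B}. \tag{4}
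$$

*Proof.* Every walk from $d_i$ to $d_l$ with $l>i$ visits $d_{i+1}$. Otherwise it could be joined with the two ends of the fixed path to avoid $d_{i+1}$. Hence all paths from $c$ to $o$ visit the dominators in the same order. Also, a node shared by segments $i<l$ would give a walk from $d_{i-1}$ to $d_l$ avoiding $d_i$, so segments are disjoint.

A node of a side block lies on a walk from some $d_i$ to some $d_l$ with no dominator in between. Then $l\le i+1$, and $l=i+1$ would put the node in a segment. So $l\le i$, and the side block lies in the pole block of $d_i$.

Order the nodes as those not reachable from $c$, those in $V^*$, and the rest. Then $\Lambda$ is block triangular, so $(\Lambda^{-1})_{oc}=(\Lambda[V^*]^{-1})_{oc}$. Any $\det\Lambda[S]$ is the product of the determinants of the strong components induced on $S$. This gives the denominator.

For the numerator use (2). A path $\pi$ from $c$ to $o$ is an independent choice of one path through each segment. After the dominators are removed from $V^*$, each strong component lies in one segment or is a side block. Thus $\det\Lambda[V^*\setminus\pi]$ is a product over the zero blocks, and the sum over $\pi$ factors as in (4). ∎

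**Lemma 2.**

(a) *$F_B$ is multi-affine and involves exactly the inner and exit arcs. The quotients of its monomials generate the same multiplicative group as the $w_e$ for inner arcs together with the $w_e/w_{e'}$ for pairs of exit arcs.*

(b) *$F_B$ is irreducible.*

(c) *Two zero blocks share no variable, and neither do two pole blocks. No two of the polynomials $F_B$ are proportional.*

*Proof.* (a) Each variable occurs in one row of $\Lambda$, so $F_B$ is multi-affine. For side and pole blocks, (2) shows that only inner arcs occur, and that $1$ and every inner $w_e$ are monomials.

In a segment no terms of (3) cancel, and each monomial has one exit variable and otherwise inner ones. A node $v\in V_B$ is not a dominator, so some path $\pi$ through the segment avoids it. Then $w^\pi$ and $w^\pi w_e$ both occur for every arc $e$ entering $v$. Finally, every exit arc ends some path through the segment. These facts give (a).

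(b) Frobenius' theorem [7] concerns a square matrix whose nonzero entries are distinct indeterminates. Its determinant is irreducible if it has no zero submatrix $[R,S]$ with $R,S$ nonempty and $|R|+|S|$ equal to its order. A matrix of order one is required to be nonzero.

In the matrix defining $F_B$, replace the $1$ in each row $i\in V_B$ by a new variable $w_{i0}$. The nonzero entries become linearly independent linear forms, so the theorem applies. Suppose there is a zero submatrix as above. The node sets $R$ and $S$ are disjoint, and no arc leads from $S$ to $R$. For a side or pole block they partition $V_B$, contradicting strong connectivity.

For a segment, $R\cup S$ omits exactly one node $v$ of $V_B\cup\{p,q\}$. If $v=q$, then $R$ cannot be reached from $p$ within the segment. If $v=p$, then $S$ cannot reach $q$ within the segment. If $v\in V_B$, then $v$ is a dominator. All three are impossible, so the new determinant is irreducible. A factorization of $F_B$, homogenized row by row with the $w_{i0}$, would factor this determinant.

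(c) The first claim follows by looking at the heads of the arcs. Segment polynomials have constant term zero and the others have constant term one. A side block has fewer inner arcs than the pole block containing it, and shares none with the other pole blocks. ∎

## III. System model

Each arc $e$ has a weight $a_e>0$ and a nonzero real rational open loop $M_e(s)$. The outputs obey

$$
y_i=\sum_{e:j\to i}a_eM_e(s)\,(y_j-y_i)+M_0(s)\,r_i, \tag{5}
$$

where $r_i=0$ for $i\ne c$ and $M_0$ is nonzero and real rational. We write $L=L(a)$, and $A$ for the weighted adjacency matrix.

The model of [1] has $M_e=M_0=M$. Non-identical agents are obtained by letting $M_e$ depend on the head of $e$. Different Laplacians for position and velocity are obtained with parallel arcs.

Let $aM$ be the vector with entries $a_eM_e(s)$. We assume $\det\Lambda(aM)\not\equiv0$, which is automatic for strictly proper $M_e$. "All weights" means all positive weights with this property. Then

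$$
T_{co}=y_o/r_c=M_0\,\big(\Lambda(aM)^{-1}\big)_{oc}.
$$

Given finitely many rational functions that do not depend on the weights, let $K_0\subset\mathbb C$ be the algebraic closure of the field generated by their coefficients. The weights are *generic* if they are algebraically independent over $K_0$. Since $K_0$ is countable, almost all weights are generic. In each statement, $K_0$ is formed from the weight-independent functions that occur in it.

**Problem statement.** Write $T_{co}$ through closed-loop polynomials of open loops that do not depend on the weights, and find the coarsest such form. Decide when the gains can also be chosen independently of the models.

## IV. Transfer functions in heterogeneous graphs

### A. The open loop of a block

Let $\mathbb F_B\subseteq\mathbb R(s)$ be the field generated over $\mathbb R$ by the $M_e$ for inner arcs and the $M_e/M_{e'}$ for pairs of exit arcs. By Lüroth's theorem [14], either $\mathbb F_B=\mathbb R$ or $\mathbb F_B=\mathbb R(W_B)$ for one nonconstant function

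$$
W_B=\phi_B/\psi_B .
$$

We call $W_B$ the *open loop of the block*. It is unique up to a Möbius transformation.

Let $\mu$ run over the monomials of $F_B$, taken with their coefficients. By Lemma 2(a), the quotients $\mu(M)/\mu'(M)$ generate $\mathbb F_B$. Clearing denominators gives

$$
\mu(M)=\Theta_B(s)\,b_\mu(\psi_B,\phi_B), \tag{6}
$$

where $\Theta_B$ is rational and the $b_\mu$ are real binary forms of one degree $n_B$ with no common factor. If $\mathbb F_B=\mathbb R$, then $n_B=0$. Otherwise $n_B\ge1$. The order of $\Theta_B$ at any point of $\mathbb C$ is the least order of the $\mu(M)$ there. Put

$$
\Theta=M_0\prod_{B\in\mathcal Z}\Theta_B\Big/\prod_{B\in\mathcal P}\Theta_B .
$$

None of $W_B$, $n_B$, $\Theta$ depends on the weights.

### B. The product form

**Theorem 3.** *Consider the network* (5).

(a) *For all weights there are a constant $\vartheta$ and gains in $\mathbb C\cup\{\infty\}$ such that*

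$$
T_{co}(s)=\vartheta\,\Theta(s)\,
\frac{\displaystyle\prod_{B\in\mathcal Z}\prod_{i=1}^{n_B}\big(\psi_B+\gamma_{B,i}\phi_B\big)}
{\displaystyle\prod_{B\in\mathcal P}\prod_{i=1}^{n_B}\big(\psi_B+\lambda_{B,i}\phi_B\big)}. \tag{7}
$$

*The gains of a block depend only on the weights and models of its inner and exit arcs.*

(b) *For generic weights, $\vartheta$ and the gains are finite and nonzero, and each term of block $B$ has degree $\deg W_B$. The roots of all terms are simple and pairwise distinct, and none is a zero or pole of $\Theta$.*

(c) *Fix a nonconstant real rational function $U$, and let the weights be generic. Suppose a nonconstant closed-loop polynomial of $U$ divides the numerator product or the denominator product in* (7). *Then it divides a single term, and the open loop $W_B$ of that term is a rational function of $U$.*

The proof is in Appendix A. For identical nonconstant dynamics one can take $W_B=M$ in every block with $n_B\ge1$. At the other extreme $W_B$ may have degree one, and then the terms of that block are just linear factors. Part (c) shows that generically nothing better exists for such a block.

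The theorem also tells when one generalized frequency variable is enough.

**Corollary 4.** *Let $U$ be a nonconstant real rational function. The following are equivalent.*

1. *There is a weight-independent rational function $\tilde\Theta$ such that $T_{co}/\tilde\Theta$ is a rational function of $U$ for all weights.*
2. *Every field $\mathbb F_B$ consists of rational functions of $U$.*

*Proof.* If 2 holds, use $\psi_B+\kappa\phi_B=\psi_B(1+\kappa W_B)$ in (7) and collect the powers of $\psi_B$ in $\tilde\Theta$.

Assume 1, write $U=\phi/\psi$, and take generic weights. Let $\sigma$ be a root of a term of block $B$. Appendix A shows that $\sigma\notin K_0$, so $\kappa=-1/U(\sigma)\notin K_0$. The roots of $\psi+\kappa\phi$ are then simple and lie outside $K_0$. By 1 and Theorem 3(b), they are all zeros or all poles of $T_{co}$. Hence $\psi+\kappa\phi$ divides one of the two products in (7). By Theorem 3(b) and (c), $W_B$ is a rational function of $U$. ∎

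## V. Gains independent of the models

Let each arc have a *type* $\tau(e)\in\{1,\dots,k\}$, with arcs of one type sharing one model. Represent the models by indeterminates $z_1,\dots,z_k$. Substituting $w_e=a_ez_{\tau(e)}$ turns $F_B$ into a polynomial $f_B(z)$ and (4) into a rational function $t(z)$.

We say that the network has a *universal product form* if $t$ is a constant times a product of integer powers of the $z_l$ and of factors $1+\kappa z_l$. This is a formula like (1) in which the same gains serve for every choice of the models.

### A. Arbitrary types

A block is *pure* if all its inner arcs have one type $l$ and all its exit arcs have one type $l'$. The two types may differ. Other blocks are *mixed*.

**Theorem 5.**

(a) *For all weights, a pure side or pole block has $f_B=\prod_i(1+\kappa_iz_l)$, where the $\kappa_i$ are the eigenvalues of $L[V_B]$. A pure segment has*

$$
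f_B=\vartheta_B\,z_{l'}\,z_l^{\delta_B-1}\prod_{i=1}^{|V_B|+1-\delta_B}(1+\gamma_iz_l), \tag{8}
$$

*where $\delta_B$ and $\vartheta_B$ are the length and total weight of the shortest paths through the segment.*

(b) *For generic weights, the polynomial of a mixed block is a monomial times one irreducible polynomial in at least two variables. Polynomials of different blocks have only monomial common factors.*

(c) *If every block is pure, a universal product form exists for all weights. If some block is mixed, none exists for generic weights.*

The proof is in Appendix B. By (a) and (b), a block generically either splits completely into closed-loop terms or, apart from a monomial, does not split at all.

To recover (1), take $k=1$, so that all blocks are pure. The $\delta_B$ add up to $\delta$ and the $\vartheta_B$ multiply to $\vartheta_{co}$. The zero blocks contain $|V^*|-m-1$ nodes, so they contribute $|V^*|-1-\delta$ gains. The pole blocks contribute $|V^*|$ gains. Multiply the numerator and denominator by $\det(I+zL[V\setminus V^*])$ and put $z=M_0=\phi/\psi$. This gives (1), and $M=1/s$ identifies its gains.

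### B. Types attached to agents

Now let each node have a type, and let each arc take the type of its head. Let $Z$ be the diagonal matrix of the nodes' variables. Put $x_l=1/z_l$ and $X=Z^{-1}$. Then $\Lambda=I+ZL=Z(X+L)$.

**Theorem 6.** *Let the graph be strongly connected with $N\ge2$. For all weights and all $c,o$, a universal product form exists if and only if all agents have the same type.*

*Proof.* Sufficiency follows from Theorem 5. For necessity write $((X+L)^{-1})_{oc}=h(x)/g(x)$, where $g=\det(X+L)$. This function equals $t$ times the variable $z_l$ of node $c$.

By the matrix-tree theorem, $\det L[V\setminus\{i\}]>0$ for each $i$, and $h(0)=\det L[V\setminus\{c\}]>0$. Also $g(0)=0$, while $\partial g/\partial x_l(0)$ is the sum of $\det L[V\setminus\{i\}]$ over the nodes of type $l$. So an irreducible factor of $g$ vanishing at the origin involves every type that occurs, and it does not divide $h$. If two types occur, $t$ cannot be a product of functions of one variable. ∎

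Next let every node $i$ have its own variable $z_i$. In a segment, call $S\subseteq V_B$ *thin* if

$$
\operatorname{rank}A\big[(V_B\setminus S)\cup\{q\},\;S\cup\{p\}\big]=1 .
$$

The sets $\emptyset$ and $V_B$ are thin.

**Theorem 7.** *Let all agents have different types. For all weights the following hold.*

(a) *The polynomials $f_B$ of side and pole blocks are irreducible.*

(b) *Let $\emptyset=S_0\subsetneq\dots\subsetneq S_\rho=V_B$ be a maximal chain of thin sets of a segment. Then $f_B$ is a constant times $z_q$ times $\rho$ irreducible polynomials. The $j$th involves exactly the variables of $S_j\setminus S_{j-1}$.*

(c) *Nothing cancels between the zero blocks and the pole blocks.*

*Proof.* For a constant matrix $Y$ with a strongly connected graph, $\det(X+Y)$ is irreducible [7], [10, Lemma 5.1]. It follows that $\det(I+ZY)$ is irreducible or constant. Indeed, its factors would use disjoint variables and have nonzero constant terms, so inverting the variables would factor $\det(X+Y)$. This proves (a).

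(b) Let $H$ be the matrix in (3) at $w=a$. It is invertible because $F_B(a)>0$. Put $Y=H^{-1}[V_B]$. At $w_e=a_ez_{\tau(e)}$, row $q$ of the matrix in (3) is $z_q$ times row $q$ of $H$. Row $i\in V_B$ is $z_i$ times row $i$ of $H$ plus $1-z_i$ times the $i$th unit row. Multiplying on the right by $H^{-1}$, and restricting $Z$ to $V_B$, gives

$$
f_B=F_B(a)\,z_q\det\big(I+(Z-I)(I-Y)\big).
$$

By Lemma 2(a), $f_B$ involves every $z_i$ with $i\in V_B$. So the irreducible factors of $f_B/z_q$ correspond to the strong components of the graph of $Y$.

Fix $S\subseteq V_B$. The vectors $y$ supported on $S\cup\{p\}$ with $Hy$ supported on $S$ form a space of dimension

$$
|S|+1-\operatorname{rank}A\big[(V_B\setminus S)\cup\{q\},\,S\cup\{p\}\big].
$$

The map $y\mapsto Hy$ sends this space bijectively onto the kernel of $Y[V_B\setminus S,S]$. Thus $S$ is thin exactly when $Y[V_B\setminus S,S]=0$. The steps of a maximal chain of such sets are the strong components of the graph of $Y$.

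(c) Let $B'$ be a pole block. Its polynomial is irreducible, has constant term one, and involves exactly the variables of $V_{B'}$. If it divides $f_B$ for a zero block $B$, then $V_{B'}\subseteq V_B$. Lemma 1 excludes side blocks, so $B$ is a segment.

Both $f_B$ and $\det\Lambda[V_B]$ are then multi-affine multiples of $f_{B'}$. Hence

$$
\frac{f_B}{z_q\det\Lambda[V_B]}=A_{qp}+A[q,V_B]\,\big((X+L)[V_B]\big)^{-1}A[V_B,p]
$$

does not depend on $x_i$ for $i\in V_{B'}$. Put $\Gamma=(I+L[V_B])^{-1}$. The derivative in $x_i$ at $X=I$ is $-(A[q,V_B]\Gamma)_i\,(\Gamma A[V_B,p])_i$. By (2) it is negative, because within the segment $i$ is reachable from $p$ and reaches $q$. This is a contradiction. ∎

## VI. Several controlling and observing nodes

Let inputs act at a node set $C$, and let outputs be read at a set $O$ with $|O|=|C|$. The transfer matrix is $T_{CO}=M_0\,\Lambda(aM)^{-1}[O,C]$.

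**Theorem 8.** *Suppose $\det(\Lambda(w)^{-1}[O,C])\not\equiv0$ and write it in lowest terms. Let $\mathcal Z$ and $\mathcal P$ index the irreducible factors $F_B$ of its numerator and denominator. Let $\mathbb F_B$ be generated by the quotients of the monomials of $F_B$ at $w=M$. Then Theorem 3 holds for $\det T_{CO}$, with $M_0^{|C|}$ in place of $M_0$ and with the arcs occurring in $F_B$ as the arcs of $B$.*

*Proof.* By Jacobi's identity, the determinant is $\pm\det\Lambda[V\setminus C,V\setminus O]/\det\Lambda$. Both polynomials are multi-affine with integer coefficients, so the irreducible factors of each use disjoint variables. Each factor can be taken with rational coefficients, since it is obtained, up to scale, by giving suitable rational values to the other variables. After cancellation no two factors are proportional. These are the only properties of the $F_B$ used in (6) and Appendix A. ∎

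## VII. Illustrative example

Take five agents and the arcs $1\to2$, $1\to3$, $2\to4$, $3\to4$, $4\to5$, $5\to4$. The arc $1\to3$ has weight 3 and the others have weight 1. Let $c=1$ and $o=4$. There is one segment, with nodes $\{2,3\}$, and one side block $\{5\}$. The nontrivial pole blocks are $\{2\}$, $\{3\}$ and $\{4,5\}$. With one variable per agent,

$$
t=\frac{z_4\,(z_2+3z_3+6z_2z_3)\,(1+z_5)}{(1+z_2)(1+3z_3)(1+3z_4+z_5+2z_4z_5)} .
$$

The displayed factors are irreducible, as Theorem 7 predicts.

If agents 2 and 3 have the model $M$ and agents 4 and 5 have the model $M'$, all blocks are pure. For any two models,

$$
T_{14}=M_0\,\frac{4MM'(1+1.5M)(1+M')}{(1+M)(1+3M)\big(1+(2+\sqrt2)M'\big)\big(1+(2-\sqrt2)M'\big)} .
$$

Now give agent 4 the model $W=\phi/\psi$ and agent 5 the model $W/(1+W)$. The block $\{4,5\}$ is mixed, but it has the open loop $W$. Together with the side block it contributes

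$$
\frac{\psi\,(\psi+2\phi)}{(\psi+\lambda_+\phi)(\psi+\lambda_-\phi)},\qquad \lambda_\pm=\frac{5\pm\sqrt5}{2}.
$$

If the two models are instead $(s+1)/s^2$ and $(2s+1)/s^2$, their difference is $1/s$, so $\mathbb F_B=\mathbb R(s)$. By Theorem 3(c), for generic weights the four poles of this block do not come from closed loops of any prescribed open loop of degree two or more.

Genericity cannot be dropped from Theorem 5(c). Join the layers $\{c\}$, $\{1,2\}$, $\{3,4\}$, $\{o\}$ by all arcs from each layer to the next, with unit weights. Give each layer its own type. The segment is mixed, yet $t$ is a product of three functions of one variable. Here the set $\{1,2\}$ is thin.

## VIII. Conclusion

The product form (1) extends to arbitrary rational SISO dynamics on the arcs once every block of the graph is given its own open loop. For generic weights the resulting form has no cancellations and is the coarsest one with weight-independent open loops. Its gains can generically be made independent of the models exactly when every block is pure.

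For types attached to agents, exceptional weights were settled on strongly connected graphs as regards the existence of a universal form, and completely when all types differ. We have not classified the exceptional weights in the remaining cases.

## Appendix A. Proof of Theorem 3

For generic weights let $K=K_0(a)$, and let $K_e$ be generated over $K_0$ by all weights except $a_e$. Bars denote algebraic closures in $\mathbb C$. The ring $K_0[a]$ is a polynomial ring.

**Lemma 9.**

(i) *$\bigcap_e\overline{K_e}=K_0$.*

(ii) *Let $\mu$ run over distinct monomials, and let the $u_\mu$ be polynomials over $K_0$ in other variables. If $\sum_\mu\mu(a)u_\mu$ lies in the complex span of a finite set of polynomials over $K_0$, then so does each $u_\mu$.*

*Proof.* (i) The derivation $\partial/\partial a_e$ extends uniquely to $\overline K$ and vanishes on $\overline{K_e}$. If all these derivations annihilate an element, they annihilate the coefficients of its monic minimal polynomial over $K$. Those coefficients lie in $K_0$, and hence so does the element.

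(ii) The span is cut out by linear equations over $K_0$, and the numbers $\mu(a)$ are linearly independent over $K_0$. ∎

*Proof of Theorem 3.* (a) By (6),

$$
F_B(aM)=\Theta_B\,g_B,\qquad g_B(s)=\sum_\mu\mu(a)\,b_\mu\big(\psi_B(s),\phi_B(s)\big).
$$

The binary form $\sum_\mu\mu(a)b_\mu$ is a constant times a product of $n_B$ linear forms. For a pole block the constant is nonzero, because $\det\Lambda(aM)\not\equiv0$. Substitution into (4) gives (7).

(b) The $b_\mu$ have no common zero on the projective line. By genericity, $\sum_\mu\mu(a)b_\mu$ is therefore nonzero at every point of the projective line over $K_0$. Thus $\vartheta\neq0$, and all gains are finite and lie outside $K_0$. Each term then has full degree and no root in $K_0$. All zeros and poles of $\Theta$ lie in $K_0$.

Let $n_B\ge1$. The polynomial $F_B$ has rational coefficients and is irreducible over $\mathbb C$, so it is irreducible over every field of characteristic zero. Rescaling its variables by the nonzero $M_e$ shows that $g_B$ is irreducible in $K_0(s)[a]$. Its coefficients $b_\mu(\psi_B,\phi_B)$ have no common root, since $\psi_B$ and $\phi_B$ have none. By Gauss's lemma, $g_B$ is irreducible in $K_0[a,s]$ and in $K[s]$. In particular its roots are simple.

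If $g_B$ and $g_{B'}$ shared a root, they would be proportional over $K$. Being irreducible in $K_0[a,s]$, they would be proportional over $K_0$. Then $F_B(aM)=\xi(s)F_{B'}(aM)$ for some rational $\xi$. Replacing $a_e$ by $w_e/M_e$ would make $F_B$ and $F_{B'}$ proportional, contrary to Lemma 2(c).

(c) Write $U=\phi/\psi$, and let $\psi+\kappa\phi$ be the given divisor. By (b), its roots are simple and lie outside $K_0$. So $\kappa$ is finite and equals $-1/U(\sigma)$ for each root $\sigma$. Moreover $\kappa\notin K_0$.

If $\sigma$ is a root of $g_B$, then $\kappa$ is algebraic over the field generated by $K_0$ and the weights of $B$. Different blocks in the same product have disjoint sets of weights. If two of them contained roots of $\psi+\kappa\phi$, Lemma 9(i) would give $\kappa\in K_0$. Hence $\psi+\kappa\phi$ divides a single $g_B$.

Let $\kappa_1,\dots,\kappa_\rho$ be the distinct conjugates of $\kappa$ over $K$. The polynomials $\psi+\kappa_i\phi$ are pairwise coprime and all divide $g_B$. Their product has coefficients in $K$, so by irreducibility it is proportional to $g_B$. Thus $g_B$ lies in the span of $\psi^\rho,\psi^{\rho-1}\phi,\dots,\phi^\rho$.

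By Lemma 9(ii), each $b_\mu(\psi_B,\phi_B)$ lies in this span as well. So every quotient $\mu(M)/\mu'(M)$ is a rational function of $U$. These quotients generate $\mathbb F_B$, so $W_B$ is a rational function of $U$. It therefore takes the same value at all roots of $\psi+\kappa\phi$, and these roots belong to one term of (7). ∎

## Appendix B. Proof of Theorem 5

We use the Bertini–Krull theorem in the following form [15, Thm. 2.2]. Let $\Omega$ be algebraically closed of characteristic zero, and let $u,v\in\Omega[z_1,\dots,z_k]$ be coprime, with $k\ge2$. Suppose $u/v$ is nonconstant and *non-composite*, that is, not a univariate rational function of degree at least two composed with another rational function. Then $u-\kappa v$ is irreducible for all but finitely many $\kappa\in\Omega$.

It follows that $u-\kappa v$ is absolutely irreducible for $\kappa$ transcendental over $\Omega$. Otherwise a factorization would specialize to factorizations at infinitely many values in $\Omega$.

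*Proof of Theorem 5.* (a) For a pure side or pole block, $f_B=\det(I+z_lL[V_B])$. For a pure segment, (3) gives

$$
f_B=z_{l'}\sum_\pi a^\pi z_l^{|\pi|-1}\det\big(I+z_lL[V_B\setminus\pi]\big),
$$

where $|\pi|$ is the number of arcs. The sum has degree at most $|V_B|$ and lowest term $\vartheta_Bz_l^{\delta_B-1}$. This gives (8).

(b) Here $K_0=\overline{\mathbb Q}$. Write $f_B$ as a monomial in $z$ times a polynomial $f$ that is not divisible by any $z_l$.

*Step 1: irreducibility in $a$ and $z$ jointly.* The substitution $a_e\mapsto a_ez_{\tau(e)}$ is an automorphism of $K_0[a,z^{\pm1}]$. By Lemma 2(b), $f$ is irreducible in this ring, and hence in $K_0[a,z]$. The polynomials $f$ of two different blocks are not proportional, as is seen by putting $z=(1,\dots,1)$ and using Lemma 2(c). They are therefore coprime in $K[z]$ and in $\mathbb C[z]$. This proves the last claim of (b).

*Step 2: the exponents.* Let $B$ be mixed. If $V_B$ is empty, $f$ is a linear form in at least two variables, and we are done. Otherwise $B$ has an inner arc.

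Let $\epsilon_l$ denote the unit vectors of $\mathbb Z^k$. By Lemma 2(a), the differences of the exponent vectors of $f$ generate a lattice containing $\epsilon_l$ for each inner type $l$ and $\epsilon_{l'}-\epsilon_{l''}$ for each pair of exit types. Since $B$ is mixed, this lattice has rank at least two. Hence two quotients of monomials of $f$ are algebraically independent. In particular, $f$ involves at least two variables.

Suppose that $f$ has $\rho\ge2$ irreducible factors over $\overline K$, counted with multiplicity. Let $\mathcal S$ be their linear span.

*Step 3: $\mathcal S$ has dimension two and has a basis over each $\overline{K_e}$.* Let $e$ be an arc of the block and put $\Omega=\overline{K_e}$. By multi-affinity, $f=P+a_eQ$ with $P,Q\in K_e[z]$. By Step 1 and Gauss's lemma, $P$ and $Q$ are coprime. Since $f$ is not constant in $z$, neither is $P/Q$.

Write $P/Q=R(u/v)$ with $u,v\in\Omega[z]$ coprime and $R$ univariate of maximal degree. Then $u/v$ is non-composite. Let $\Phi,\Psi$ be the coprime binary forms of degree $\deg R$ that represent $R$. The polynomials $\Phi(u,v)$ and $\Psi(u,v)$ are coprime, so after scaling they equal $P$ and $Q$. Therefore

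$$
f=(\Phi+a_e\Psi)(u,v)=\text{const}\cdot\prod_i(u-\kappa_iv),
$$

where the $\kappa_i$ are the solutions of $R(\kappa)=-a_e$. They are distinct and transcendental over $\Omega$.

By Bertini–Krull, the $u-\kappa_iv$ are the irreducible factors of $f$. As there are at least two of them, $\mathcal S$ is spanned by $u$ and $v$. If $e$ is not an arc of the block, then $f\in K_e[z]$, so its factors can be taken over $\overline{K_e}$ as well.

*Step 4: contradiction.* The reduced echelon basis $u_0,v_0$ of $\mathcal S$, for a fixed order of the monomials, is unique. By Step 3 its coefficients lie in every $\overline{K_e}$, so they lie in $K_0$ by Lemma 9(i). Thus $f$ is in the span of $u_0^\rho,u_0^{\rho-1}v_0,\dots,v_0^\rho$.

The coefficient in $f$ of each monomial in $a$ is a multiple of a single monomial in $z$. By Lemma 9(ii), every monomial of $f$ in $z$ lies in the same span. All their quotients then belong to $\mathbb C(u_0/v_0)$, which has transcendence degree one. This contradicts Step 2. Hence $f$ is irreducible over $\overline K$, and so over $\mathbb C$.

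(c) If all blocks are pure, combine (a) with (4). If some block is mixed, (b) gives an irreducible factor in at least two variables that does not cancel in (4). A universal product form has no such factor. ∎
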